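# Negative Correlation and the Level of Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A researcher clusters by county, although only states are known to be independent. Positive correlation between counties is a recognized danger, while negative correlation is usually dismissed as harmless. We examine this view when the number of counties is fixed and their scores are asymptotically jointly normal with nonpositive correlations. The sum of the signs of the limiting scores is distributed exactly as a sum of independent signs with a random number of pairs deleted. Hence Cai's worst-case test for the level of clustering, and the sign test for the regression coefficient, have asymptotic rejection probability at most $\alpha$ at every level $\alpha$. We also show that nonpositive correlations do not raise the worst-case size of the $t$-test at any critical value, so the Ibragimov–Müller test remains valid for $\alpha\le 0.083$. In contrast, the approximate randomization test based on the mean can over-reject.

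## 1 Introduction

Suppose that inference is wanted on the scalar $\beta$ in

$$Y_i=X_i\beta+W_i'\gamma+U_i,\qquad E[X_iU_i]=0,\quad E[W_iU_i]=0 .$$

The observations fall into a few independent clusters, each made up of a few large sub-clusters. The researcher would like to treat the sub-clusters as independent. Cai (2021a) checks this choice with a worst-case randomization (WCR) test, which asks whether the sub-cluster scores within a cluster share a sign too often.

Cai makes two statements about negative correlation. The first is that the WCR test has no power against it. The second is that this matters little for size, because neglected negative correlation makes variance estimates too large. Both statements are argued informally, and his size theorem concerns uncorrelated sub-clusters. We ask whether they hold when the number of sub-clusters is fixed. Is the test blind to negative correlation, and is it safe to be blind to it?

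A variance comparison cannot settle either question. Let $G_1,G_2$ be standard normal with correlation $-1/2$, and apply the $t$-test to the four scores $(G_1,G_1,G_2,G_2)$. The positive and negative covariances offset each other, so the usual variance estimator is exactly unbiased. Yet the $t$-statistic is standard Cauchy, and the 5% test rejects 19% of the time. With few sub-clusters, the whole distribution has to be controlled.

We give three answers, for asymptotically normal scores no two of which are positively correlated.

First, the WCR test is indeed blind, for every fixed configuration of independent clusters and at every level. Whatever the pattern of nonpositive correlations, it affects the sum of the signs exactly as if a random number of pairs had cancelled and the remaining signs were independent. The same representation shows that the sign test for $\beta$ is valid at every level.

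Second, the blindness is safe for the $t$-test of Ibragimov and Müller (2010). At each critical value, its worst-case rejection probability under nonpositive correlations equals its worst case under independence. The test is therefore valid at every level up to $0.083$.

Third, the blindness is not safe for the approximate randomization test (ART) of Canay, Romano and Shaikh (2017) based on the mean. With seven sub-clusters, its rejection probability at nominal level 5% can approach 6.25%. At suitable levels and numbers of sub-clusters, the ratio of true to nominal size can come arbitrarily close to two.

The closest earlier result for the $t$-test is the theorem of Bakirov and Székely (2006), which requires independence. For signs, Gastwirth and Rubin (1971) study dependence in large samples, and Cai (2021b) shows over-rejection under positive equicorrelation. Special cases of our sign representation are known in combinatorics. Section 2.4 discusses these, and explains why general inequalities for negative dependence do not suffice.

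Section 2 states the results, Section 3 gives exact numerical examples, and Section 4 concludes. The appendices contain the proofs.

## 2 Tests under Negative Correlation

### 2.1 Model and Assumptions

There are $r$ clusters. Cluster $k$ contains $q_k$ sub-clusters, indexed by $j\in\mathcal J_k$, and $q=\sum_kq_k$. Sub-cluster $j$ contains $n_j$ observations, indexed by $i\in\mathcal I_j$, and $n=\sum_jn_j$. Let $\hat\beta$ and $\hat U_i$ be the full-sample OLS estimate and residuals. Let $\tilde X_i=X_i-W_i'\hat\Pi_j$ be the residual from the estimated projection of $X$ on $W$. Following Cai (2021a), define for $\lambda\in\mathbf R$

$$\hat S_{n,j}(\lambda)=\frac1{\sqrt{n_j}}\sum_{i\in\mathcal I_j}\tilde X_i\hat U_i+\frac{\lambda}{\sqrt{n_j}}\sum_{i\in\mathcal I_j}\tilde X_i^2 .$$

**Assumption 1.** The numbers $r,q_1,\dots,q_r$ are fixed, and $\hat S_n(\hat\beta-\beta)\overset{d}{\to}S\sim N(0,\Omega)$. The diagonal entries of $\Omega$ are positive, and $\Omega_{jl}=0$ when $j$ and $l$ lie in different clusters.

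Cai (2021a, Appendix A) derives this convergence from a central limit theorem for the scores, by an argument that does not use his null hypothesis. That null makes $\Omega$ diagonal. We replace it with

$$H_0^-:\quad \Omega_{jl}\le 0\quad\text{for all } j\neq l .$$

Let $\mathcal M_q$ be the set of $q\times q$ positive semidefinite matrices with positive diagonal entries and nonpositive off-diagonal entries. Let $\mathcal D_q\subset\mathcal M_q$ be its diagonal members. Variances may be arbitrarily heterogeneous.

**Remark 1.** $H_0^-$ holds if and only if $a'\Omega a\le\sum_ja_j^2\Omega_{jj}$ for all $a\ge0$, as one sees by taking $a$ with two nonzero entries. So $H_0^-$ says that fine clustering does not understate the variance of any nonnegatively weighted sum of scores.

### 2.2 The Worst-Case Randomization Test

Let $\operatorname{sgn}(x)=1$ for $x\ge0$ and $-1$ otherwise. For $s\in\mathbf R^q$ and $g\in\{-1,1\}^q$, write $gs$ for the componentwise product. Define

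$$T(s)=\frac1r\sum_{k=1}^r\Big|\sum_{j\in\mathcal J_k}\operatorname{sgn}(s_j)\Big|,\qquad p(s)=2^{-q}\,\#\{g:T(gs)\ge T(s)\}.$$

The WCR test is

$$\phi_n=\mathbf 1\Big\{\sup_{\lambda\in\mathbf R}p(\hat S_n(\lambda))\le\alpha\Big\}.$$

Ties count against rejection, as in Cai's infeasible test and in his proof. (His display for the feasible $p$-value is printed with a strict inequality.)

Our first result describes the law of a sum of signs. Let $B_m$ be a sum of $m$ independent fair signs, with $B_0=0$.

**Theorem 1.** *Let $S\sim N(0,\Omega)$, where $\Omega\in\mathcal M_q$ has correlations $\rho_{jl}$.*

*(i) There is a random variable $K\in\{0,\dots,\lfloor q/2\rfloor\}$, independent of $(B_m)_{m\ge 0}$ and unique in law, such that*

$$\sum_{j=1}^q\operatorname{sgn}(S_j)\overset{d}{=}B_{q-2K}.$$

*(ii) $E[K]=\frac2\pi\sum_{j<l}\arcsin|\rho_{jl}|$.*

*(iii) If $\tilde\Omega\in\mathcal M_q$ has correlations $\tilde\rho_{jl}\le\rho_{jl}$ for all $j\neq l$, then the corresponding $\tilde K$ is stochastically at least as large as $K$.*

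One may regard $q-2K$ as a random effective number of sub-clusters. The theorem concerns the sum only, and does not identify which pairs cancel.

Apply Theorem 1 within each cluster to obtain independent variables $K_1,\dots,K_r$. Let $B^1,\dots,B^r$ be independent copies of $(B_m)$, and put

$$\bar F(x)=P\Big(\sum_k|B^k_{q_k}|\ge x\Big),\qquad b_\alpha(\Omega)=P\Big(\bar F\Big(\sum_k|B^k_{q_k-2K_k}|\Big)\le\alpha\Big).$$

**Theorem 2.** *Under Assumption 1 and $H_0^-$, for every $\alpha\in(0,1)$,*

$$\limsup_{n\to\infty}E[\phi_n]\le b_\alpha(\Omega)\le\alpha .$$

*The bound $b_\alpha(\Omega)$ is the limiting rejection probability of the infeasible test that uses $\lambda=\hat\beta-\beta$. It does not increase when within-cluster correlations are made more negative.*

A rejection is therefore evidence that at least one pair of sub-clusters is *positively* correlated.

**Remark 2.** The monotonicity statement concerns the infeasible test. For the feasible test, we bound the rejection probability by the nominal level. We do not compare it with that test's own, possibly much smaller, rejection probability under independence.

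**Remark 3.** The comparison does not reverse under positive correlation. If $S=(G_1,G_1,G_2,G_2)$ with $G_1,G_2$ independent, the sum of the signs is nonzero with probability $1/2$. Under independence this probability is $5/8$. So the tails of the absolute sign sum are not monotone in the correlations in general.

### 2.3 Inference on $\beta$

Suppose that the researcher proceeds at the sub-cluster level, using estimators $\hat\beta_1,\dots,\hat\beta_q$.

**Assumption 2.** The number $q\ge2$ is fixed, and $\sqrt n\,(\hat\beta_j-\beta)_{j\le q}\overset{d}{\to}N(0,V)$ with $V\in\mathcal M_q$.

In the usual case, $\sqrt{n_j}(\hat\beta_j-\beta)$ is asymptotically a positive multiple of the $j$th score and each $n_j/n$ has a positive limit. Then $V$ has the sign pattern of $\Omega$, and the condition $V\in\mathcal M_q$ is $H_0^-$. Each test of $\beta=\beta_0$ below is applied to the vector $x=(\hat\beta_j-\beta_0)_{j\le q}$.

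#### 2.3.1 Sign Test and $t$-Test

The sign test rejects when $P(|B_q|\ge d)\le\alpha$, where $d$ is the observed value of $|\sum_j\operatorname{sgn}(x_j)|$. The Ibragimov–Müller test rejects when $|t(x)|$ exceeds the two-sided level-$\alpha$ critical value of Student's distribution with $q-1$ degrees of freedom, where

$$t(x)=\frac{\sqrt q\,\bar x}{\sqrt{(q-1)^{-1}\sum_j(x_j-\bar x)^2}} .$$

Write $P_V$ for probability when $S\sim N(0,V)$.

**Theorem 3.** *For every $q\ge2$ and every $c>0$,*

$$\sup_{V\in\mathcal M_q}P_V(|t(S)|>c)=\sup_{V\in\mathcal D_q}P_V(|t(S)|>c).$$

Bakirov and Székely (2006) show that the right side equals $\alpha$ when $c$ is the Student critical value above and $\alpha\le2\Phi(-\sqrt3)\approx0.083$. See also Ibragimov and Müller (2010, Theorem 1). This gives the second half of the following result.

**Corollary 1.** *Suppose that Assumption 2 holds and $\beta=\beta_0$. The limiting rejection probability of the sign test is at most $\alpha$ for every $\alpha\in(0,1)$. That of the Ibragimov–Müller test is at most $\alpha$ for every $\alpha\le2\Phi(-\sqrt3)$.*

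**Remark 4.** The proof of Theorem 3 is constructive. Given a nonsingular $V$ and a value of $c$, it produces independent scores under which the test rejects at least as often. Their variances depend on $c$, may be zero, and are generally not the diagonal entries of $V$. They come from treating a transform of $V$ as an electrical network and decomposing a current into paths.

#### 2.3.2 Approximate Randomization Test

The ART based on the mean rejects when

$$p^A(x)=2^{-q}\,\#\Big\{g:\Big|\sum_jg_jx_j\Big|\ge\Big|\sum_jx_j\Big|\Big\}\le\alpha .$$

Using $|t(gx)|$ as the statistic gives the same $p$-value, because sign changes preserve $\sum_jx_j^2$.

**Theorem 4.** *Let $m\ge1$ and $\ell\ge2$ be integers with $2^{-m}(1+2^{1-\ell})\le\alpha$, and let $q=m+\ell$. For every $\epsilon>0$ there is a nonsingular $V\in\mathcal M_q$ such that*

$$P_V\big(p^A(S)\le\alpha\big)\ge2^{1-m}-\epsilon .$$

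*Under Assumption 2 with this $V$ and $\beta=\beta_0$, the left side is the limiting rejection probability of the ART.*

Taking $\ell$ large shows that, for suitable $q$, the ART can over-reject at any level strictly between $2^{-m}$ and $2^{1-m}$. The lower bound on the ratio of true to nominal size tends to two as $\alpha\downarrow2^{-m}$. We do not determine the exact worst-case size.

The mechanism is simple. When the $m$ noisiest estimates share a sign, the remaining $\ell$ decide where the $p$-value falls in $(0,2^{1-m}]$. Under independence it is spread evenly over this interval. Negative correlation pulls it toward the middle, which may lie below $\alpha$. If those $\ell$ sub-clusters belong to one cluster, Theorem 2 shows that the WCR test flags the dependence with limiting probability at most its nominal level.

### 2.4 Comparison with Existing Results

Normal vectors with nonpositive correlations are negatively associated (Joag-Dev and Proschan 1983). Their sign sum is therefore smaller than $B_q$ in convex order (Shao 2000). This controls moments, but not tail probabilities. Appendix E gives symmetric, negatively associated signs whose absolute sum is not stochastically smaller than $|B_q|$. The inequality of Slepian (1962) does bound the probability that all signs agree, but that is only the most extreme critical value. Theorem 1 covers all of them.

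In combinatorial terms, Theorem 1(i) says that the generating polynomial of the number of positive scores is $\gamma$-positive; see Athanasiadis (2018). When $\Omega$ is the Gram matrix of the simple roots of a finite or affine reflection group, this polynomial is proportional to an Eulerian polynomial. Those cases are due to Foata and Schützenberger (1970), Stembridge (2008) and Dilks, Petersen and Stembridge (2009), among others. Leung and Reiner (2002) use the corresponding angle condition to sign the top coefficient for simple polytopes.

Chan et al. (2025) prove strong unimodality results for random Radon partitions, which amount to the signs of demeaned independent normals. Like us, they use the stability of a class of negatively correlated normal vectors under conditioning. Theorem 1 applies to every matrix in $\mathcal M_q$.

The main tool for Theorem 1 is the identity of Plackett (1954). The normalization in the proof of Theorem 3 is a matrix version of the change of variables of Bakirov and Székely (2006). Bounding energy along the paths of a flow is a standard device for electrical networks (Lyons and Peres 2016).

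## 3 Numerical Examples

The results above allow exact calculation, so we report no simulations. Take $r=4$, $q_k=4$ and $\alpha=0.05$, the smallest design in Cai's Monte Carlo study. The infeasible test rejects when the absolute sign sums total at least 12. In every cluster, let the listed pairs have correlation $-1/2$ and let all other pairs be uncorrelated.

| Correlated pairs | $P(K=0),\,P(K=1),\,P(K=2)$ | $b_{0.05}(\Omega)$ |
|---|---|---|
| none | $1,\ 0,\ 0$ | $125/8^4\approx0.0305$ |
| (1,2) | $2/3,\ 1/3,\ 0$ | $261/12^4\approx0.0126$ |
| (1,2), (3,4) | $4/9,\ 4/9,\ 1/9$ | $453/18^4\approx0.0043$ |
| (1,2), (2,3), (3,4) | $2/15,\ 11/15,\ 2/15$ | $4293/60^4\approx0.0003$ |

With four scores, the law of $K$ is determined by Theorem 1(ii) and the identity $P(K=0)=2^4P(S_1>0,\dots,S_4>0)$ from Appendix A. In the last row the scores are successive differences of five independent normals, so this orthant probability is $1/120$.

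For the ART, Theorem 4 gives rejection probabilities approaching:

- 12.5% at nominal level 10%, with $(m,\ell)=(4,2)$;
- 6.25% at nominal level 5%, with $(m,\ell)=(5,2)$;
- 1.56% at nominal level 1%, with $(m,\ell)=(7,3)$.

## 4 Conclusion

With a fixed number of asymptotically normal sub-cluster scores and independent clusters, the WCR test is a valid test of the hypothesis that no two scores are positively correlated. That hypothesis is enough for the sign test at all levels and for the Ibragimov–Müller test at levels up to 0.083. It is not enough for the ART based on the mean. Whether negative correlation can be ignored thus depends on the procedure used for inference on $\beta$.

## Appendices

### A Proof of Theorem 1

Signs do not depend on scale, so we work with the correlation matrix $C$ of $\Omega$. Put $\varepsilon_j=\operatorname{sgn}(S_j)$ and

$$F_C(z)=E\prod_{j=1}^q(1+z\varepsilon_j).$$

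This polynomial is even, since $S\overset{d}{=}-S$. Hence $F_C(z)=\Gamma_C(1-z^2)$ for a unique polynomial $\Gamma_C(w)=\sum_{m=0}^{\lfloor q/2\rfloor}\pi_mw^m$. Setting $z=0$ and $z=1$ gives

$$\sum_m\pi_m=1,\qquad \pi_0=2^qP(S_1>0,\dots,S_q>0)\ge0. \tag{1}$$

Setting $z=i\tan\theta$ gives

$$E\exp\Big(i\theta\sum_j\varepsilon_j\Big)=\cos^q\theta\;\Gamma_C(\cos^{-2}\theta)=\sum_m\pi_m\cos^{q-2m}\theta .$$

The characteristic function of $B_m$ is $\cos^m\theta$, and these functions are linearly independent. Part (i) therefore amounts to showing that every $\pi_m$ is nonnegative, in which case $P(K=m)=\pi_m$.

We may assume that $C$ is nonsingular. Indeed, if $G$ is an independent standard normal vector, the signs of $\sqrt{1-\delta}\,S+\sqrt\delta\,G$ converge almost surely to those of $S$ as $\delta\downarrow0$. All three assertions thus pass from $(1-\delta)C+\delta I$ to $C$.

*Step 1: Conditioning.* For $j\ne l$, let $C|jl$ be the correlation matrix of the other $q-2$ coordinates given $S_j=S_l=0$. Conditioning a centered normal vector with covariance $\Sigma$ on its $j$th coordinate being zero leaves it centered. It replaces $\Sigma_{ab}$ by $\Sigma_{ab}-\Sigma_{aj}\Sigma_{jb}/\Sigma_{jj}$, which preserves positive definiteness and nonpositive off-diagonal entries. Applying this twice shows that $C|jl$ is a nonsingular member of $\mathcal M_{q-2}$.

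*Step 2: Differentiation.* Plackett's identity states that the $N(0,C)$ density satisfies $\partial\varphi_C/\partial C_{jl}=\partial^2\varphi_C/\partial x_j\partial x_l$, where $C_{jl}$ and $C_{lj}$ vary together. Integrate by parts in $x_j$ and $x_l$. Each factor $1+z\operatorname{sgn}(x)$ jumps by $2z$ at zero, and $(S_j,S_l)$ has density $1/\big(2\pi\sqrt{1-C_{jl}^2}\big)$ at the origin. Therefore

$$\frac{\partial F_C(z)}{\partial C_{jl}}=\frac{2z^2}{\pi\sqrt{1-C_{jl}^2}}\;F_{C|jl}(z), \tag{2}$$

with $F=1$ in dimension zero.

*Step 3: A positive recursion.* For $t\in[0,1]$, let $C^{j,t}$ be $C$ with the off-diagonal entries of row and column $j$ multiplied by $t$. It equals $tC+(1-t)C^{j,0}$, so it is a nonsingular member of $\mathcal M_q$. Under $C^{j,0}$ the $j$th sign is independent of the others, whose joint law is unchanged. Hence

$$F_C(z)-F_{C^{j,0}}(z)=z\,E\Big[\varepsilon_j\prod_{l\ne j}(1+z\varepsilon_l)\Big].$$

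Summed over $j$, the right side is $zF_C'(z)=-2z^2\Gamma_C'(1-z^2)$. Evaluate the left side by integrating (2) along $t\mapsto C^{j,t}$. Dividing by $-2z^2$ and using $C_{jl}\le0$, we obtain

$$\Gamma_C'(w)=\frac1\pi\sum_{j=1}^q\sum_{l\ne j}\int_0^1\frac{|C_{jl}|}{\sqrt{1-t^2C_{jl}^2}}\;\Gamma_{C^{j,t}|jl}(w)\,dt . \tag{3}$$

*Step 4: Induction.* In dimensions 0 and 1 we have $\Gamma=1$. Suppose that the coefficients are nonnegative in dimension $q-2$. By Step 1 and (3), $\Gamma_C'$ has nonnegative coefficients, so $\pi_m\ge0$ for $m\ge1$. Together with (1), this proves (i). Setting $w=1$ in (3) proves (ii).

*Step 5: Monotonicity.* Let $\tilde C$ be the correlation matrix of $\tilde\Omega$. The segment from $C$ to $\tilde C$ stays in $\mathcal M_q$. Integrate (2) along it, using $z^2=1-w$, $\tilde C_{jl}\le C_{jl}$ and part (i). This shows that $\Gamma_{\tilde C}(w)-\Gamma_C(w)$ equals $w-1$ times a polynomial with nonnegative coefficients. On the other hand,

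$$\frac{\Gamma_{\tilde C}(w)-\Gamma_C(w)}{w-1}=\sum_{m\ge0}\big[P(\tilde K>m)-P(K>m)\big]w^m .$$

This proves (iii). ∎

### B Proof of Theorem 2

We first show that $|B_{m+2}|$ is stochastically at least as large as $|B_m|$. For an integer $c\ge1$ with the parity of $m$, conditioning on the last two signs gives

$$P(B_{m+2}\ge c)-P(B_m\ge c)=\tfrac14\big[P(B_m=c-2)-P(B_m=c)\big].$$

This is nonnegative, because $|c-2|\le c$ and the law of $B_m$ is symmetric and unimodal. The claim follows by symmetry.

If $s$ has no zero coordinate, then $p(s)=\bar F(rT(s))$ and $p$ is constant near $s$. The vector $S$ has no zero coordinate almost surely. By Assumption 1,

$$E[\phi_n]\le P\big(p(\hat S_n(\hat\beta-\beta))\le\alpha\big)\longrightarrow P\big(\bar F(rT(S))\le\alpha\big).$$

The cluster blocks of $S$ are independent, so Theorem 1 gives $rT(S)\overset{d}{=}\sum_k|B^k_{q_k-2K_k}|$. The limit is therefore $b_\alpha(\Omega)$.

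Stochastic order is preserved by independent sums, and $\bar F$ is nonincreasing. By the first paragraph, $b_\alpha$ does not increase when any $K_k$ increases stochastically. Theorem 1(iii) now gives the monotonicity claim. It also follows that $b_\alpha(\Omega)$ is at most its value when all $K_k=0$. In that case $\bar F$ is the exact upper-tail function of the statistic, so the value is at most $\alpha$. ∎

### C Proofs of Theorem 3 and Corollary 1

Let $\iota$ denote a vector of ones, and let $\succeq$ denote the positive semidefinite order. A nonsingular $A\in\mathcal M_q$ has an entrywise nonnegative inverse. To see this, write $A=s(I-N)$, where $s$ is the largest eigenvalue of $A$. Then $N$ is entrywise nonnegative with spectrum in $[0,1)$, and $A^{-1}=s^{-1}\sum_{m\ge0}N^m$.

**Lemma 1.** *Let $A\in\mathcal M_q$ be nonsingular, with row sums $a=A\iota$, and let $J=\{j:a_j>0\}$. There are numbers $d_j\in(0,a_j]$ and vectors $v_j\in\mathbf R^q$, for $j\in J$, such that:*

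*(a) the $j$th entry of $v_j$ is $a_j$, and its other entries in $J$ are zero;*

*(b) $\iota'v_j=d_j$ and $\sum_{j\in J}d_j=\iota'A\iota$;*

*(c) $A\succeq\sum_{j\in J}v_jv_j'/d_j$.*

*Proof.* The vector $w=A^{-1}\iota$ has positive entries. Form a network on $\{0,1,\dots,q\}$ with conductances

$$c_{jl}=-A_{jl}w_jw_l\ge0\quad(j,l\ge1,\ j\ne l),\qquad c_{0j}=w_j .$$

For $z\in\mathbf R^q$, put $h_j=z_j/w_j$ and $h_0=0$. The matrix $(w_jA_{jl}w_l)$ has row sums $w_j$, so

$$z'Az=\sum_{0\le j<l\le q}c_{jl}(h_j-h_l)^2. \tag{4}$$

The choice $z=\iota$ gives the potential $\psi_j=1/w_j>0$, with $\psi_0=0$. Discard the edges across which $\psi$ is constant. Orient each remaining edge $e$ toward lower potential, write $\delta_e>0$ for the drop in $\psi$, and give the edge the flow $c_e\delta_e$.

This flow has no directed cycle. Its net outflow at a vertex $j\ge1$ is $w_ja_j$, and vertex 0 has only inflow. Thus $J$ is exactly the set of vertices with positive net outflow.

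A nonnegative acyclic flow is a finite sum of path flows, each running from a vertex with positive net outflow to one with negative net outflow (Ahuja, Magnanti and Orlin 1993, Theorem 3.5). Let $\mathcal P_j$ be the set of paths that start at $j\in J$. Write $f_\tau>0$ for the flow on a path $\tau$, and $o(\tau)\notin J$ for its last vertex. Then

$$\sum_{\tau\ni e}f_\tau=c_e\delta_e,\qquad\sum_{\tau\in\mathcal P_j}f_\tau=w_ja_j .$$

Define $v_j$ and $d_j$ by

$$v_j'z=\sum_{\tau\in\mathcal P_j}f_\tau\,(h_j-h_{o(\tau)}),\qquad d_j=v_j'\iota=\sum_{\tau\in\mathcal P_j}f_\tau\,(\psi_j-\psi_{o(\tau)}).$$

Property (a) is immediate. Since $0\le\psi_{o(\tau)}<\psi_j$, we have $0<d_j\le w_ja_j\psi_j=a_j$. Telescoping along each path gives $\sum_jd_j=\sum_ec_e\delta_e^2$, which equals $\iota'A\iota$ by (4). This proves (b).

Finally, let $\nabla_eh$ be the drop in $h$ along $e$. By (4) and the Cauchy–Schwarz inequality,

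$$z'Az\ \ge\ \sum_{j\in J}\sum_{\tau\in\mathcal P_j}\sum_{e\in\tau}\frac{f_\tau(\nabla_eh)^2}{\delta_e}\ \ge\ \sum_{j\in J}\frac{\big(\sum_{\tau\in\mathcal P_j}\sum_{e\in\tau}f_\tau\nabla_eh\big)^2}{\sum_{\tau\in\mathcal P_j}\sum_{e\in\tau}f_\tau\delta_e}=\sum_{j\in J}\frac{(v_j'z)^2}{d_j}.$$

This proves (c). ∎

*Proof of Theorem 3.* Put $\kappa=qc^2/(q-1+c^2)\in(0,q)$ and

$$Q(x)=\|x\|^2-(\iota'x)^2/\kappa .$$

The rejection region $\{|t(x)|>c\}$ is the open set $\{Q<0\}$. By the portmanteau theorem, for every positive semidefinite $V$,

$$P_V(Q<0)\le\liminf_{\delta\downarrow0}P_{V+\delta I}(Q<0).$$

It therefore suffices to find, for each nonsingular $V\in\mathcal M_q$, a possibly singular diagonal covariance matrix $\Lambda$ with $P_V(Q<0)\le P_\Lambda(Q<0)$.

*Step 1: Normalization.* Let $H(x)=x'V^{-1}x$. Since $\kappa<q$, the form $Q$ has one negative and $q-1$ positive eigenvalues relative to $H$. Rescaling $V$ does not change the rejection probability, so we may take the negative eigenvalue to be $-1$. Denote the others by $\nu_1\ge\dots\ge\nu_{q-1}>0$. With $G_0,G_1,\dots$ independent standard normal,

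$$P_V(Q<0)=P\Big(G_0^2>\sum_{i=1}^{q-1}\nu_iG_i^2\Big). \tag{5}$$

Define

$$A=(I+V^{-1})^{-1}=I-(I+V)^{-1}.$$

The matrix $(I+V)^{-1}$ is entrywise nonnegative with positive diagonal. So $A$ is a nonsingular member of $\mathcal M_q$, and its row sums satisfy $a_j<1$.

By the normalization, the form $H(x)+Q(x)=x'A^{-1}x-(\iota'x)^2/\kappa$ is positive semidefinite and singular. Since $\max_{x\ne0}(\iota'x)^2/(x'A^{-1}x)=\iota'A\iota$, it follows that $\iota'A\iota=\kappa$.

*Step 2: The independent model.* Apply Lemma 1 to $A$. Then $0<d_j<1$ and $\sum_{j\in J}d_j=\kappa$. Let $\Lambda$ be diagonal, with $\Lambda_{jj}=d_j/(1-d_j)$ for $j\in J$ and $\Lambda_{jj}=0$ otherwise. For $u\in\mathbf R^J$, put

$$H_J(u)=\sum_{j\in J}\Big(\frac1{d_j}-1\Big)u_j^2,\qquad Q_J(u)=\|u\|^2-(\iota'u)^2/\kappa .$$

Since $\kappa<|J|$, the form $Q_J$ has one negative and $|J|-1$ positive eigenvalues relative to $H_J$. The sum $H_J+Q_J=\sum_ju_j^2/d_j-(\iota'u)^2/\kappa$ is positive semidefinite by Cauchy–Schwarz, and it vanishes at $u=d$. So the negative eigenvalue is again $-1$. Writing $\nu_1^*\ge\dots\ge\nu^*_{|J|-1}>0$ for the others,

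$$P_\Lambda(Q<0)=P\Big(G_0^2>\sum_{i=1}^{|J|-1}\nu_i^*G_i^2\Big). \tag{6}$$

*Step 3: Comparison of eigenvalues.* Define $L:\mathbf R^J\to\mathbf R^q$ by $Lu=\sum_{j\in J}(u_j/d_j)v_j$. By (b), $\iota'Lu=\iota'u$. By (a) and $d_j\le a_j$, we have $\|Lu\|\ge\|u\|$, so $L$ is injective.

Let $D=\operatorname{diag}(d_j)$. Property (c) reads $A\succeq LDL'$. Hence $A^{-1/2}LD^{1/2}$ has operator norm at most one, which gives $L'A^{-1}L\preceq D^{-1}$. Combining these facts,

$$Q(Lu)\ge Q_J(u),\qquad H(Lu)=u'L'A^{-1}Lu-\|Lu\|^2\le H_J(u).$$

Fix $i\le|J|-1$. There is an $i$-dimensional subspace of $\mathbf R^J$ on which $Q_J\ge\nu_i^*H_J$. For $u$ in this subspace,

$$Q(Lu)\ge Q_J(u)\ge\nu_i^*H_J(u)\ge\nu_i^*H(Lu).$$

The Courant–Fischer theorem gives $\nu_i\ge\nu_i^*$. The remaining $\nu_i$ are positive, so (5) is at most (6). The reverse inequality between the suprema holds because $\mathcal D_q\subset\mathcal M_q$. ∎

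*Proof of Corollary 1.* For the sign test, apply the argument of Appendix B with all $q$ signs in a single group.

For the $t$-test, the critical value exceeds one, so $\kappa>1$. Since $\iota'V\iota\le\operatorname{tr}V$, we have $E[Q(S)]=\operatorname{tr}V-\iota'V\iota/\kappa>0$. Thus $Q$ is a nonzero polynomial on the support of $S$, and $P_V(Q=0)=0$. The rejection probability therefore converges to $P_V(Q<0)$. This is at most $\alpha$ by Theorem 3 and the Bakirov–Székely theorem. ∎

### D Proof of Theorem 4

Let $G_1,\dots,G_m,Z_1,\dots,Z_\ell$ be independent standard normal, and put $\tilde Z_i=Z_i-\bar Z$. For $\delta>0$, let

$$S=(G_1,\dots,G_m,\delta\tilde Z_1,\dots,\delta\tilde Z_\ell).$$

Its covariance matrix $V_\delta$ belongs to $\mathcal M_q$, and $\sum_jS_j=\sum_jG_j$.

Let $E_\delta$ be the event that the $G_j$ share a sign and $\delta\sum_i|\tilde Z_i|<\min_j|G_j|$. Then $P(E_\delta)\to2^{1-m}$ as $\delta\downarrow0$. On $E_\delta$, we count the sign changes $g=(g^{(1)},g^{(2)})\in\{-1,1\}^m\times\{-1,1\}^\ell$ that enter $p^A(S)$. By symmetry, suppose that the $G_j$ are positive.

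If $g^{(1)}$ is not constant, then

$$\Big|\sum_jg_jS_j\Big|\le\sum_jG_j-2\min_jG_j+\delta\sum_i|\tilde Z_i|<\sum_jG_j,$$

so $g$ is not counted. If $g^{(1)}=\pm\iota$, then $g$ is counted exactly when $\pm\sum_ig_i^{(2)}\tilde Z_i\ge0$.

The two constant choices of $g^{(2)}$ make this last sum zero. The other choices give almost surely nonzero sums that occur in opposite pairs. So each constant $g^{(1)}$ contributes $2^{\ell-1}+1$ sign changes. Almost surely on $E_\delta$,

$$p^A(S)=\frac{2(2^{\ell-1}+1)}{2^{m+\ell}}=2^{-m}(1+2^{1-\ell})\le\alpha .$$

The function $p^A$ is upper semicontinuous and takes finitely many values, so $\{p^A\le\alpha\}$ is open. Choose first $\delta$ and then $\eta>0$ small. By the portmanteau theorem, $V=V_\delta+\eta I$ satisfies the stated bound. Under a nonsingular $V$, ties other than $g=\pm\iota$ have probability zero. So $p^A$ is almost surely locally constant, and the last assertion follows from the continuous mapping theorem. ∎

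### E Negative Association Is Not Enough

Choose $N$ uniformly from $\{1,2,3\}$, and give the sign $+1$ to a uniformly chosen set of $N$ out of four coordinates and $-1$ to the rest. Then $P(|\sum_j\varepsilon_j|\ge2)=2/3$, whereas $P(|B_4|\ge2)=5/8$.

These signs are nevertheless negatively associated, meaning that increasing functions of disjoint sets of coordinates have nonpositive covariance. Their odd moments vanish, $E[\varepsilon_1\varepsilon_2]=-1/9$, and $E[\varepsilon_1\varepsilon_2\varepsilon_3\varepsilon_4]=-1/3$. The multilinear coefficients of an increasing function $f$ satisfy $|f_I|\le f_i$ whenever $i\in I$. For increasing $f$ and $g$, this gives

$$\operatorname{Cov}\big(\varepsilon_1,g(\varepsilon_2,\varepsilon_3,\varepsilon_4)\big)=-\tfrac19\sum_{i=2}^4(g_i+g_{234})\le0,$$

$$\operatorname{Cov}\big(f(\varepsilon_1,\varepsilon_2),g(\varepsilon_3,\varepsilon_4)\big)=-\tfrac19(f_1+f_2)(g_3+g_4)-\tfrac{28}{81}f_{12}g_{34}\le-\tfrac8{81}|f_{12}g_{34}|\le0 .$$

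By exchangeability, these two cases cover all pairs of disjoint sets.
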